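# Consistency and Minimax Rates for Deep Dimension Reduction with a Kullback–Leibler Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep dimension reduction learns a $d$-dimensional representation of a $p$-dimensional predictor by maximizing its distance covariance with the response, with a penalty on its Kullback–Leibler divergence from the standard Gaussian law. The existing consistency theorem gives no rate. It also requires a Lipschitz target and a regular density ratio for every network in the class. We remove both requirements. For an explicit class of ReLU networks, the adversarial estimator is consistent whenever the predictor has finite entropy, and this condition is necessary when $d=p$. We then determine the minimax excess risk. If the conditional law of the response has smoothness $\beta$ and the predictor has a Hölder density, it has order $n^{-\beta/(2\beta+p)}+n^{-2/(d+2)}$, up to a factor $\log^2 n$ in the second term. A plug-in ReLU estimator attains this rate. The second term persists even when the conditional law is known.

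## 1 Introduction

Supervised dimension reduction seeks a low-dimensional function of a predictor $X$ that retains its information about a response $Y$. Li (1991) studied linear reductions, and Lee, Li and Chiaromonte (2013) developed a nonlinear theory. The deep dimension reduction (DDR) method of Huang, Jiao, Liao, Liu and Yu (2020) fits a neural network $R$ using the criterion
$$
\mathcal L(R)=-\mathcal V[R(X),Y]+\lambda\,\mathbb D(R(X)).
$$
Here $\mathcal V$ is the squared distance covariance and $\mathbb D$ is a divergence from $N(0,I_d)$. As in that paper, we use the Kullback–Leibler (KL) divergence.

Theorem 4.1 of Huang et al. states that the expected excess risk tends to zero. It assumes that (A1) the Gaussian target $R^*$ is Lipschitz, (A2) every network in the class has a Lipschitz density ratio to the Gaussian that is bounded above and below, and (A3) the data are bounded and $X$ has a density. These conditions cannot hold together. A Lipschitz function of a bounded predictor is bounded, so it is not Gaussian and its density ratio is not bounded below. A further difficulty is that $\mathbb D(R(X))$ is discontinuous in $R$. It is infinite as soon as the network has a rank-deficient affine piece of positive probability.

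Later work has kept conditions like (A2) or changed the criterion. Zheng, Lin and Huang (2022) obtain rates for a mutual information criterion with a KL penalty, assuming a smooth density with two-sided bounds for every network in the class. Ge, Zhou and Huang (2025) obtain rates for distance covariance with an energy distance penalty, which is continuous in $R$. Chen, Jiao, Qiu and Yu (2024) and Tang and Li (2024) analyze martingale difference and least squares criteria. The review of Jiao, Wu, Yang and Zhang (2026) notes that the divergence term of DDR requires stability of the induced distributions. We know of no earlier result that controls this term from assumptions on the data alone, and of no minimax lower bound for $\mathcal L$.

This paper makes three contributions.

- We prove consistency of the adversarial DDR estimator with no smoothness or density-ratio assumption. A fixed sawtooth branch in the representer takes the place of (A2).
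- We construct a ReLU estimator whose excess risk is at most a regression error plus $(n^{-1/2}+n^{-2/(d+2)})\log^2n$, up to a constant. No uniqueness or regularity of an optimal representation is assumed.
- We prove matching lower bounds for all $\beta>0$ and $1\le d\le p$. They show that the dimension of the representation determines the rate when $\beta(d-2)>2p$.

Section 2 gives the setting, Section 3 defines the estimators, and Section 4 states the results. Section 5 lists open questions. All proofs are in the appendix.

## 2 Representations and distance covariance

Let $X\in[0,1]^p$ have density $f$, and let $Y\in\mathbb R^q$ satisfy $|Y|\le1$. This is (A3) after rescaling. Fix $1\le d\le p$ and $\lambda>0$. We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$ and for its density. The variables $W\sim\gamma$ and $U\sim\mathrm{Unif}[-\frac12,\frac12]^d$ are independent of everything else. Positive constants $c,C$ may change from line to line and never depend on $n$.

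A *representation* is a random vector $Z\in\mathbb R^d$ that is conditionally independent of $Y$ given $X$. This includes $Z=R(X)$ for every measurable $R$.

We use the Hilbert space form of distance covariance (Székely, Rizzo and Bakirov, 2007; Lyons, 2013). Give the half-spaces $H=\{z:\theta^\top z>t\}$, $|\theta|=1$, a measure proportional to $d\theta\,dt$. Normalize it so that the half-spaces containing exactly one of $z,z'$ have measure $2|z-z'|$. In the resulting $L^2$ space $\mathcal H_d$, put $\varphi(z)(H)=1_H(z)-1_H(0)$. Then
$$
\|\varphi(z)-\varphi(z')\|^2=2|z-z'|,\qquad
\langle\varphi(z),\varphi(z')\rangle=|z|+|z'|-|z-z'|\in[0,2|z'|]. \tag{1}
$$
Let $\psi$ be the same embedding of $\mathbb R^q$, and set
$$
m(x)=\mathbb E[\psi(Y)\mid X=x]-\mathbb E\psi(Y).
$$
Then $\|m(x)\|\le2$ and $m(x)(H)=\mathbb P(Y\in H\mid X=x)-\mathbb P(Y\in H)$. This vanishes unless $|t|\le1$, and those half-spaces have finite measure. In the Hilbert–Schmidt norm,
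$$
\mathcal V[Z,Y]=\|\Gamma(Z)\|^2,\qquad \Gamma(Z)=\mathbb E[\varphi(Z)\otimes m(X)].
$$

## 3 Nonparametric estimation of the representation map

### 3.1 Population objective function

Let $\mathbb D(Z)$ be the KL divergence of the law of $Z$ from $\gamma$. Define
$$
\mathcal L(Z)=-\|\Gamma(Z)\|^2+\lambda\mathbb D(Z),\qquad \mathcal L^*=\inf_Z\mathcal L(Z),
$$
with $\mathcal L(Z)=\infty$ if $\mathbb D(Z)=\infty$. We write $\mathcal L(R)$ for $\mathcal L(R(X))$. Under our assumptions, $\mathcal L^*$ is also the infimum over measurable maps, and even over ReLU networks (Theorem 4.1).

We measure excess risk from $\mathcal L^*$, so our upper bounds also apply to $\mathcal L(\widehat R)-\mathcal L(R^*)$ for any target $R^*$. This benchmark is stricter than a Gaussian target. Indeed, if $R^*(X)\sim\gamma$, then $t\mapsto\mathcal L(tR^*)$ has derivative $-\mathcal V[R^*(X),Y]$ at $t=1$.

For an operator $A$, define the score $s_A(z,v)=2\langle A,\varphi(z)\otimes v\rangle$ and
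$$
\mathcal L(A,Z)=\|A\|^2-\mathbb E s_A(Z,m(X))+\lambda\mathbb D(Z)
=\mathcal L(Z)+\|A-\Gamma(Z)\|^2. \tag{2}
$$

### 3.2 Empirical objective function

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample and let $W_1,\dots,W_n$ be independent draws from $\gamma$. The empirical DDR criterion is
$$
\widehat{\mathcal L}(R)=-\widehat{\mathcal V}_n[R(X),Y]
+\lambda\sup_{D\in\mathbf D_n}\frac1n\sum_{i=1}^n\big\{D(R(X_i))-e^{D(W_i)-1}\big\}.
$$
Here $\widehat{\mathcal V}_n$ is the unbiased $U$-statistic of order four used by Huang et al. Its kernel is a fixed linear combination of products $|z_i-z_j||y_k-y_l|$. Let $\widehat R$ be a measurable minimizer of $\widehat{\mathcal L}$ over $\mathbf R_n$, up to error $1/n$.

For $T$ a power of two, define the sawtooth map
$$
\xi_T(x)=\big(\operatorname{dist}(Tx_l,2\mathbb Z)-\tfrac12\big)_{l\le d}.
$$
It is a ReLU network of depth $O(\log T)$ (Telgarsky, 2016). Choose $t_n\to\infty$ with $t_n\ge2$ and $t_n^2=o(\log n)$. Choose a power of two $T_n\ge\sqrt p\,t_n^3$, and put $b_n=n^{1/(4(p+d+q))}$. The size of a network is its number of nonzero parameters.

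**(N1)** The class $\mathbf R_n$ consists of the maps $G+\sigma\xi_{T_n}$, where $1/t_n\le\sigma\le1$ and $G:[0,1]^p\to[-t_n,t_n]^d$ is a $t_n$-Lipschitz ReLU network of size at most $n$.

**(N2)** The class $\mathbf D_n$ consists of the $b_n$-Lipschitz ReLU networks $D:\mathbb R^d\to[-\log b_n,\log b_n]$ of size at most $n$.

### 3.3 A plug-in estimator

For $\sigma\in(0,1]$ and $B\ge1$, list the points of $\sigma\mathbb Z^d\cap[-B,B]^d$ as $z_1,\dots,z_N$. A *rule* $\pi$ assigns to each $x$ a probability vector $(\pi_k(x))_{k\le N}$. It defines the representation $Z_\pi=z_K+\sigma U$, where $K$ is drawn from $\pi(X)$. With $\nu_k=\mathbb E\pi_k(X)$,
$$
\mathbb D(Z_\pi)=\sum_k\nu_k\log(\nu_k/w_k),\qquad w_k=\sigma^d\gamma(z_k)e^{-d\sigma^2/24}. \tag{3}
$$
Let $C_0=C_0(d,\lambda)$ be the constant of Lemma 6.1, and put
$$
\mathcal A=\Big\{\mathbb E[\varphi(W)\otimes a(W)]:\ a:\mathbb R^d\to\mathcal H_q,\ \sup\|a\|\le C_0,\ \mathbb Ea(W)=0\Big\}.
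$$

Take $\sigma^2=n^{-2/(d+2)}\log n$, $B=1+\sqrt{2\log n}$ and $\varepsilon=1/n$. Then $N\le Cn^{d/(d+2)}$. Split the sample into three nearly equal parts. Let $P'$ and $P''$ be the empirical laws of $X$ in the second and third parts.

**Step 1.** From the first part, construct an estimator $\widehat m$ of $m$ with $\|\widehat m(x)\|\le2$. For $A\in\mathcal A$, $g\in\mathbb R^N$ and a probability measure $Q$, define
$$
s_{A,k}(x)=\mathbb E_U\,s_A(z_k+\sigma U,\widehat m(x)),\qquad
S_{A,g}=\varepsilon\log\sum_ke^{(s_{A,k}-g_k)/\varepsilon},
$$
$$
\pi_{A,g,k}=e^{(s_{A,k}-g_k-S_{A,g})/\varepsilon},\qquad \nu_k^g=w_ke^{g_k/\lambda-1},
$$
$$
J_Q(A,g)=\|A\|^2-QS_{A,g}-\lambda\sum_k\nu_k^g,\qquad J_Q^*(A)=\max_gJ_Q(A,g).
$$
The function $J_Q$ is a smoothed dual form of (2).

**Step 2.** Let $\widehat A$ minimize $J_{P'}^*$ over $\mathcal A$, up to error $1/n$.

**Step 3.** Let $\widehat g$ maximize $J_{P''}(\widehat A,\cdot)$, and put $\widehat\pi=\pi_{\widehat A,\widehat g}$.

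**Step 4.** Convert $\widehat\pi$ into the network $G$ of Lemma 6.2 with $M=\lceil n^{C_1}\rceil$. Output $\widetilde R=G+\sigma\xi_T$, where $T$ is the least power of two above $n^{C_2}$.

The constants $C_1,C_2$ are fixed in the proof of Theorem 4.2. The output is a deterministic function of $x$, given by a ReLU network of depth $O(\log n)$ and polynomial size.

## 4 Consistency and convergence rates

We use two conditions on the data. The second implies the first.

**(B1)** $\int f\log f<\infty$.

**(B2)** For some $\alpha\in(0,1]$ and $\beta,L>0$, the density $f$ is $\alpha$-Hölder with constant $L$. For every half-space $H$, the function $x\mapsto\mathbb P(Y\in H\mid X=x)$ is $\beta$-Hölder with constant $L$.

In the last statement we mean that, with $k=\lceil\beta\rceil-1$, the derivatives of orders $1,\dots,k$ are bounded by $L$ and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. For a categorical response this amounts to smoothness of the class probabilities. Let $\mathcal P$ be the class of laws satisfying (B2) with given $\alpha,\beta,L$.

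**Theorem 4.1.** *Under (B1), with the networks (N1) and (N2),*
$$
\mathbb E\,\mathcal L(\widehat R)-\mathcal L^*\to0 .
$$
*If $d=p$ and (B1) fails, then $\mathcal L(R)=\infty$ for every ReLU network $R$.*

In the next two theorems, $c$, $C$ and $n_0$ depend only on $p,q,d,\lambda,\alpha,\beta,L$.

**Theorem 4.2.** *For every law in $\mathcal P$, every estimator $\widehat m$ in Step 1, and $n\ge n_0$,*
$$
\mathbb E\,\mathcal L(\widetilde R)-\mathcal L^*\le
C\,\mathbb E\|\widehat m(X)-m(X)\|+C\big(n^{-1/2}+n^{-2/(d+2)}\big)\log^2n .
$$

**Theorem 4.3.** *For $n\ge n_0$,*
$$
c\Big(n^{-\frac{\beta}{2\beta+p}}+n^{-\frac2{d+2}}\Big)
\le\inf_{R_n}\sup_{\mathcal P}\big\{\mathbb E\,\mathcal L(R_n)-\mathcal L^*\big\}
\le C\Big(n^{-\frac{\beta}{2\beta+p}}+n^{-\frac2{d+2}}\log^2n\Big),
$$
*where the infimum is over all estimators. The upper bound is attained by $\widetilde R$. The lower bound $cn^{-2/(d+2)}$ holds on a subclass in which the conditional law of $Y$ and the function $m$ are fixed and infinitely differentiable.*

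If $\beta(d-2)<2p$, the minimax risk has exact order $n^{-\beta/(2\beta+p)}$, with no logarithm. This covers all $\beta\le2$ and all $d\le2$. If $\beta(d-2)>2p$, further smoothness of the conditional law does not improve the exponent. For $d\ge2$, the last assertion also shows that the remainder in Theorem 4.2 is sharp up to logarithms. For comparison, the proof of Huang et al. contains terms of order $n^{-1/(p+2)}$ and $n^{-1/(d+2)}\log n$, and an unquantified $o(1)$ from the penalty.

Several tools in the proofs come from earlier work. The linearization (2) follows the Gromov–Wasserstein duality of Zhang, Goldfeld, Mroueh and Sriperumbudur (2024); see Houry, Feydy and Vialard (2026) for costs of negative type. The function $J_Q$ is a semi-dual of unbalanced transport, whose statistical use was studied by Vacher and Vialard (2022). Entropy bounds for convex transport potentials appear in Chizat et al. (2020), and Nietert and Goldfeld (2025) estimate randomized transport maps under a different loss. Bailey and Telgarsky (2018) use sawtooth networks to reshape distributions.

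## 5 Conclusion and future work

The KL penalty in DDR can be controlled through the design of the network, with no assumption on the laws of the encoded data. Its statistical cost is $n^{-2/(d+2)}$ up to logarithms.

Three questions remain. For the adversarial estimator $\widehat R$ we prove consistency only, and we do not know whether it can attain the rate of $\widetilde R$. We do not know whether the factor $\log^2n$ is needed, or whether the nonconvex Step 2 can be solved efficiently. Finally, our results concern the excess risk. They do not assert that minimizers of $\mathcal L$ are sufficient representations.

## 6 Appendix

### 6.1 Preliminary bounds

We use the Donsker–Varadhan inequality $\mathbb ED(Z)\le\mathbb D(Z)+\log\mathbb Ee^{D(W)}$. With $D(z)=|z|^2/4$ it gives $\mathbb E|Z|^2\le4\mathbb D(Z)+2d$. Also $\|\Gamma(Z)\|^2\le8\mathbb E|Z|$ and $\mathcal L^*\le\mathcal L(W)=0$. Hence $\mathcal L^*$ is finite and
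$$
\mathbb E|Z|+\mathbb D(Z)\le C\{1+\mathcal L(Z)-\mathcal L^*\}. \tag{4}
$$

For a representation $Z$, write $s(x,z)=s_{\Gamma(Z)}(z,m(x))$. By (1) and $\mathbb Em(X)=0$,
$$
|s|\le16\,\mathbb E|Z|,\qquad
s(x,z)=\text{const}(x)-2\mathbb E\big[|z-Z|\langle m(x),m(X)\rangle\big]. \tag{5}
$$
Convexity of the squared norm gives, for any other representation $Z'$,
$$
\|\Gamma(Z')\|^2-\|\Gamma(Z)\|^2\ge\mathbb Es(X,Z')-\mathbb Es(X,Z). \tag{6}
$$

For $A\in\mathcal A$, (1) similarly gives $\|A\|\le C$ and $|s_A(z,v)|\le C\|v\|$. Moreover, for $\|v\|\le2$,
$$
s_A(\cdot,v)\text{ is }C\text{-Lipschitz, and }s_A(z,v)+C|z|^2\text{ is convex in }z. \tag{7}
$$
To see this, write $s_A(z,v)=\text{const}-2\mathbb E[|z-W|\langle a(W),v\rangle]$. Adding $4C_0\mathbb E|z-W|$ makes this function convex. The function $\mathbb E|z-W|$ has bounded Hessian, because it is the Gaussian convolution of a Lipschitz function.

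Let $[u]_M$ denote the function obtained by averaging $u$ over each grid cube of side $1/M$. Put
$$
\Delta(M)=M^{-1}+\|f-[f]_M\|_{L^1}+\|fm-[fm]_M\|_{L^1}+\mathrm{KL}(f\,\|\,[f]_M).
$$
The last term equals $\int f\log f-\int[f]_M\log[f]_M$. Under (B1), $\Delta(M)\to0$ by Lebesgue differentiation and Fatou's lemma. Under (B2), $\Delta(M)\le CM^{-c}$, since $f$ and $m$ are Hölder and $t\log t$ is $\frac12$-Hölder on bounded intervals.

### 6.2 The approximation error

**Lemma 6.1.** *There are constants $C_0,B_0,C$, depending only on $d$ and $\lambda$, with the following property. For $\sigma\in(0,1]$ and $B\ge B_0$, some $A^\circ\in\mathcal A$ and some rule $\pi^\circ$ satisfy*
$$
\mathcal L(A^\circ,Z_{\pi^\circ})\le\mathcal L^*+C\sigma^2+Ce^{-(B-1)^2/2}.
$$

*Proof.* Take $Z$ with $\mathcal L(Z)\le\mathcal L^*+\sigma^2$. By (4) and (5), the score of any such $Z$ is bounded by a constant $S_0$. We modify $Z$ three times.

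*Bounding the density ratio.* Let $r$ be the density ratio of $Z$ to $\gamma$. Put $c_*=e^{2S_0/\lambda}$ and $\delta=\int(r-c_*)_+d\gamma$. Keep $Z$ with probability $\min(1,c_*/r(Z))$, and otherwise replace it by an independent Gaussian. The new ratio is $r'=\min(r,c_*)+\delta$. If $\delta>0$, convexity of $t\log t$ shows that $\mathbb D$ changes by at most
$$
\int(r'-r)\log r'\,d\gamma=\delta\int\log r'\,d\gamma-\int(r-c_*)_+\log r'\,d\gamma\le-\delta\log c_*,
$$
where we used Jensen's inequality. By (6), $\|\Gamma\|^2$ decreases by at most $2S_0\delta$. So $\mathcal L$ does not increase, and we may assume $r\le c_*+1$.

*Truncation.* Now $Z$ leaves $[-B+1,B-1]^d$ with probability at most $Ce^{-(B-1)^2/2}$, which is below $1/2$ for $B\ge B_0$. On that event, replace $Z$ by an independent draw from its conditional law on the box. Since $r\log r$ and the score are bounded, $\mathcal L$ increases by at most $Ce^{-(B-1)^2/2}$. The new ratio $r$ is at most $2(c_*+1)$. Therefore $A^\circ=\Gamma(Z)$ lies in $\mathcal A$, with $a(z)=r(z)\mathbb E[m(X)\mid Z=z]$ and $C_0=4(c_*+1)$.

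*Rounding.* Round each coordinate of $Z$ at random to an adjacent point of $\sigma\mathbb Z$, without bias, and add $\sigma U$. The result has the form $Z_{\pi^\circ}$, and
$$
\mathbb E[Z_{\pi^\circ}\mid X,Z]=Z,\qquad \mathbb E|Z_{\pi^\circ}|^2\le\mathbb E|Z|^2+d\sigma^2 .
$$
The transition density of this operation integrates to one in each of its two variables. By Jensen's inequality, differential entropy does not decrease. Hence $\mathbb D(Z_{\pi^\circ})\le\mathbb D(Z)+d\sigma^2/2$. By (7) and Jensen's inequality, the expected score decreases by at most $C\sigma^2$. Since $\mathcal L(A^\circ,Z)=\mathcal L(Z)$, the lemma follows. ∎

**Lemma 6.2.** *From a rule $\pi$ and an integer $M$ one can construct a ReLU network $G:[0,1]^p\to[-B,B]^d$ of depth at most $C$, size at most $CNM^p$ and Lipschitz constant at most $CBNM^{p+2}$. If $\Delta(M)\le1$, it satisfies*
$$
\mathcal L(G(X)+\sigma U)\le\mathcal L(Z_\pi)+(2B/\sigma)^C\Delta(M)^{1/2}.
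$$

*Proof.* Cut each grid cube along the first coordinate into $N$ boxes with volume fractions $[\pi_k]_M$. Let $G_0=z_k$ on the $k$th box. For every integrable scalar or Hilbert-valued $u$, we have $\int(1_{\{G_0=z_k\}}-\pi_k)[u]_M=0$, and so
$$
\sum_k\Big\|\int(1_{\{G_0=z_k\}}-\pi_k)\,u\Big\|\le2\|u-[u]_M\|_{L^1}. \tag{8}
$$
Put $\zeta=N^{-1}M^{-p-2}$. Obtain $G$ from $G_0$ by replacing the indicator of each box $\prod_l[a_l,b_l]$ by
$$
\Big(\min\big\{1,\ \min_l(x_l-a_l)/\zeta,\ \min_l(b_l-x_l)/\zeta\big\}\Big)_+ .
$$
This network has the stated range, size and Lipschitz constant. It differs from $G_0$ on a set of volume at most $CNM\zeta$. Since $[f]_M\le M^p$, that set has probability at most $C\Delta(M)$.

Apply (8) with $u=fm$ and with $u=f$. The operators $\Gamma$ of $G(X)+\sigma U$ and $Z_\pi$ have norm at most $C\sqrt B$ and differ by at most $C\sqrt B\Delta(M)$. Their densities differ uniformly by at most $C\sigma^{-d}\Delta(M)$. Both densities are bounded by $\sigma^{-d}$ and supported in $[-B-1,B+1]^d$. The claim follows because $|\log\gamma|\le CB^2$ on this box, and $t\log t$ is $\frac12$-Hölder on $[0,\sigma^{-d}]$ with constant $C\sigma^{-d}$. ∎

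The next lemma replaces the noise $U$ by the sawtooth. It also supplies a nearly optimal discriminator.

**Lemma 6.3.** *Assume (B1). Let $B,\Lambda\ge1$, $\sigma\in(0,1]$ and $\eta\in(0,\frac12]$, and put $\Theta=e^{B^2}/(\sigma\eta)$. Let $G:[0,1]^p\to[-B,B]^d$ be $\Lambda$-Lipschitz, and let $R=G+\sigma\xi_T$ with $T\ge\sqrt p\Lambda/(\sigma\eta)$. There is a $\Theta^C$-Lipschitz function $D$, constant outside $[-B-2,B+2]^d$ and with $|D|\le C\log\Theta$, such that*
$$
\mathbb D(R(X))\le\mathbb ED(R(X))+\Delta(T),\qquad \mathbb Ee^{D(W)}\le1+C\eta. \tag{9}
$$
*Moreover,*
$$
\mathcal L(R)\le\mathcal L(G(X)+\sigma U)+C\eta+\Theta^C\big\{\Delta(T)+(\Lambda/T)^{1/2}\big\}. \tag{10}
$$

*Proof.* Let $\tau(t)$ equal one for $|t|\le\frac12+\eta$, equal zero for $|t|\ge\frac12+2\eta$, and be linear in between. Put
$$
k_\eta(z)=\frac{\prod_l\tau(z_l/\sigma)}{\sigma^d(1-\eta)^d},\qquad
\rho^+(z)=\mathbb Ek_\eta(z-G(X)),\qquad D=\log(\rho^+/\gamma+\eta).
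$$
The function $\rho^+$ is bounded by $C\sigma^{-d}$, is $C\sigma^{-d-1}\eta^{-1}$-Lipschitz, is supported in $[-B-2,B+2]^d$, and has integral at most $1+C\eta$. This gives the stated bounds on $D$ and the second part of (9).

Let $I$ be a grid cube of side $1/T$. Within $I$, with the last $p-d$ coordinates fixed,
$$
|R(x)-R(x')|\ge(\sigma T-\Lambda)|x-x'|\ge(1-\eta)\sigma T|x-x'|.
$$
So $R$ sends the uniform law on $I$ to a law with density at most $\sigma^{-d}(1-\eta)^{-d}$. For each $x'\in I$, this law is supported within sup-distance $\sigma(\frac12+\eta)$ of $G(x')$. Its density is therefore at most $k_\eta(\cdot-G(x'))$. Integrate against $f(x')dx'$ over $I$ and sum over the cubes. This shows that the image of $[f]_T$ under $R$ has a density $\rho_T\le\rho^+$.

Let $\rho$ be the density of $R(X)$. By the data processing inequality,
$$
\mathbb D(R(X))=\mathrm{KL}(\rho\|\rho_T)+\int\rho\log(\rho_T/\gamma)\le\mathrm{KL}(f\|[f]_T)+\mathbb ED(R(X)).
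$$
This proves (9).

Next compare $\mathbb ED(Z)$ and $\Gamma(Z)$ for $Z=R(X)$ and for $Z=G(X)+\sigma U$. In the defining integrals, replace $f$ and $fm$ by their cube averages, and replace $G$ by its value at the center of each cube. By (1) and the bounds on $D$, the errors are at most $\Theta^C\{\Delta(T)+(\Lambda/T)^{1/2}\}$. After these replacements the two versions agree, because $\xi_T$ sends the uniform law on each cube to the law of $U$. Finally, the Donsker–Varadhan inequality gives
$$
\mathbb ED(G(X)+\sigma U)\le\mathbb D(G(X)+\sigma U)+C\eta .
$$
Together with (9), this proves (10). ∎

### 6.3 Proof of Theorem 4.1

**A. The approximation error.** Fix $\delta>0$. By (2) and Lemmas 6.1 and 6.2, there are a network $G$ and $\sigma\in(0,1]$ with $\mathcal L(G(X)+\sigma U)\le\mathcal L^*+\delta$. For large $n$, the map $G+\sigma\xi_{T_n}$ belongs to $\mathbf R_n$. Apply (10), let $n\to\infty$, and then let $\eta,\delta\to0$. This gives $\inf_{\mathbf R_n}\mathcal L\to\mathcal L^*$.

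**B. The statistical error.** Apply Lemma 6.3 to any $R\in\mathbf R_n$, with $B=\Lambda=1/\eta=t_n$. Then $\Theta=n^{o(1)}$ uniformly in $R$. Piecewise linear interpolation of $D+1$ on a regular triangulation achieves uniform error $\eta$. The interpolant is a ReLU network with size and Lipschitz constant $n^{o(1)}$ and with sup-norm $o(\log n)$. It belongs to $\mathbf D_n$ for large $n$. By (9) and the variational formula for the KL divergence,
$$
0\le\mathbb D(R(X))-\sup_{D\in\mathbf D_n}\big\{\mathbb ED(R(X))-\mathbb Ee^{D(W)-1}\big\}\le\Delta(T_n)+C/t_n .
$$

For a law on $\mathbb R^k$, $k\ge3$, with bounded fourth moment, the expected 1-Wasserstein distance to its empirical law is at most $Cn^{-1/k}$ (Fournier and Guillin, 2015, Theorem 1). Apply this with $k=p+d+q$ to $(X,\xi_{T_n}(X),Y)$, and to $W$ embedded in $\mathbb R^k$. In both cases the bound is $Cb_n^{-4}$.

As a function of $(x,\xi)$, $D(G(x)+\sigma\xi)$ is $Ct_nb_n$-Lipschitz. The function $e^{D-1}$ is $b_n^2$-Lipschitz. The kernel of $\widehat{\mathcal V}_n$ is bounded by $Ct_n$ and is $Ct_n$-Lipschitz in each argument $(x,\xi,y)$. Its $U$-statistic and $V$-statistic differ by at most $Ct_n/n$. Hence
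$$
\mathbb E\sup_{\mathbf R_n}|\widehat{\mathcal L}-\mathcal L|\le C\{\Delta(T_n)+t_n^{-1}+t_nb_n^{-2}\}\to0 .
$$
Consistency follows from $\mathcal L(\widehat R)\le\inf_{\mathbf R_n}\mathcal L+2\sup_{\mathbf R_n}|\widehat{\mathcal L}-\mathcal L|+1/n$.

**C. Necessity.** Suppose $d=p$ and (B1) fails. A ReLU network is affine on each of finitely many polyhedra, and $f\log_+f$ has infinite integral on one of them. If that affine piece is singular, $R(X)$ has no density. If it is nonsingular and $R(X)$ has a density $\rho$, a change of variables gives $\int\rho\log_+\rho=\infty$. Since $R(X)$ is bounded, $\mathbb D(R(X))=\infty$ in every case. ∎

### 6.4 Proof of Theorem 4.2

Condition on $\widehat m$, and let $P$ be the law of $X$. For a rule $\pi$ define
$$
F_Q(A,\pi)=\|A\|^2-Q\sum_k\pi_ks_{A,k}+\lambda\sum_k(Q\pi_k)\log(Q\pi_k/w_k).
$$
By (3) and the bound $|s_A(z,v)|\le C\|v\|$,
$$
|F_P(A,\pi)-\mathcal L(A,Z_\pi)|\le C\,P\|\widehat m-m\|. \tag{11}
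$$
We have $S_{A,g}\ge\sum_k\pi_k(s_{A,k}-g_k)$ and $\nu g_k-\lambda\nu_k^g\le\lambda\nu\log(\nu/w_k)$ for all $\nu\ge0$. Hence
$$
J_Q^*(A)\le F_Q(A,\pi)\quad\text{for every rule }\pi. \tag{12}
$$
For $\pi=\pi_{A,g}$ we also have $S_{A,g}\le\sum_k\pi_k(s_{A,k}-g_k)+\varepsilon\log N$. If $\nu^g$ is a probability vector, substituting $g_k=\lambda\{1+\log(\nu_k^g/w_k)\}$ gives
$$
F_Q(A,\pi_{A,g})\le J_Q(A,g)+\varepsilon\log N+\lambda\,\mathrm{KL}(Q\pi_{A,g}\|\nu^g). \tag{13}
$$

Let $\mathcal G$ be the set of restrictions to the grid of functions $g$ on $[-B,B]^d$ that are bounded by $C$, are $C$-Lipschitz, and make $g+C|z|^2$ convex. Here $C$ is a sufficiently large constant.

**Lemma 6.4.** *For every $Q$ and $A\in\mathcal A$, the function $J_Q(A,\cdot)$ has a unique maximizer $g$. It satisfies $g\in\mathcal G$ and $Q\pi_{A,g}=\nu^g$, and $\min_k\nu_k^g\ge n^{-C}$.*

*Proof.* The function is strictly concave and at most $C+\min_kg_k-\lambda\sum_k\nu_k^g$, so it has a unique maximizer. The first-order condition is $Q\pi_{A,g}=\nu^g$. Taking logarithms,
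$$
(1+\varepsilon/\lambda)g_k=\varepsilon\log Q\,e^{(s_{A,k}-S_{A,g})/\varepsilon}+\varepsilon|z_k|^2/2+\text{const}.
$$
Extend the right side to $[-B,B]^d$ by letting $z_k$ vary, with $S_{A,g}$ fixed. The operation $\varepsilon\log Qe^{(\cdot)/\varepsilon}$ preserves convexity, Lipschitz bounds and oscillation bounds in $z$. By (7) and $\varepsilon B^2\le C$, the extension has the required convexity and Lipschitz properties, and its oscillation is at most $C$. Since $\sum_k\nu_k^g=1$ and $c\le\sum_kw_k\le C$, it is bounded by $C$. Finally, $\min_kw_k\ge n^{-C}$. ∎

**Lemma 6.5.** $\mathbb E\sup_{A\in\mathcal A}\{J_P^*(A)-J_{P'}^*(A)\}\le C(n^{-1/2}+n^{-2/d})\log^2n$.

*Proof.* By Lemma 6.4, the supremum is at most $\sup_{\mathcal A\times\mathcal G}(P'-P)S_{A,g}$. These functions are uniformly bounded, and they are 1-Lipschitz in $(s_{A,k}-g_k)_k$ for the maximum norm. We use two covering bounds.

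First, let $v_1,\dots,v_J$ be vectors of norm at most $b$ in a Hilbert space. Its unit ball has $\delta$-entropy at most $Cb^2\delta^{-2}\log(2J)$ for the seminorm $\max_j|\langle\cdot,v_j\rangle|$. This is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Apply it to the at most $nN$ vectors $\mathbb E_U\varphi(z_k+\sigma U)\otimes\widehat m(X_i)$, for which $b^2\le CB$.

Second, the convex functions on $[-1,1]^d$ that are bounded by one and 1-Lipschitz have uniform $\delta$-entropy at most $C\delta^{-d/2}$ (Bronshtein, 1976). After rescaling, $\mathcal G$ has entropy at most $C(B^2/\delta)^{d/2}$.

By symmetrization and Dudley's entropy bound, the expectation is at most
$$
C\delta_n+\frac C{\sqrt n}\int_{\delta_n}^C\Big\{\frac{\sqrt{B\log n}}\delta+\Big(\frac{B^2}\delta\Big)^{d/4}\Big\}d\delta .
$$
Take $\delta_n=B^2n^{-2/\max(d,4)}$. ∎

**Lemma 6.6.** $\mathbb E\,\mathrm{KL}(P\widehat\pi\|P''\widehat\pi)\le CN\log^2n/n$.

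*Proof.* Condition also on $\widehat A$, and let $n''$ be the size of the third part. For a fixed rule $\pi$, draw a label from $\pi(X_i)$ for each observation in that part. Let $\widehat\nu$ be the vector of label frequencies. It takes at most $(n''+1)^N$ values, and each value $\nu$ has probability at most $e^{-n''\mathrm{KL}(\nu\|P\pi)}$. Its conditional mean given the predictors is $P''\pi$. Jensen's inequality gives
$$
\mathbb E\,e^{n''\mathrm{KL}(P''\pi\|P\pi)}\le(n''+1)^N .
$$

Apply this to $\pi_{\widehat A,g}$ for $g$ in an $n^{-2}$-net of $[-C,C]^N$. The net has log-cardinality at most $CN\log n$. Moving $g$ to the net changes each probability by a factor within $e^{\pm2/n}$. The squared Hellinger distance $\mathsf H^2(\nu,\nu')=\sum_k(\sqrt{\nu_k}-\sqrt{\nu_k'})^2$ is bounded by both the KL divergence and the $\ell^1$ distance. Therefore
$$
\mathbb E\sup_{g\in\mathcal G}\mathsf H^2(P''\pi_{\widehat A,g},P\pi_{\widehat A,g})\le CN\log n/n .
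$$
By Lemma 6.4, all ratios $P\widehat\pi_k/P''\widehat\pi_k$ are at most $n^C$. The elementary inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ finishes the proof. ∎

*Completion of the proof.* Take $A^\circ$ and $\pi^\circ$ from Lemma 6.1. By (12), $J_{P'}^*(\widehat A)\le F_{P'}(A^\circ,\pi^\circ)+1/n$. Bounding the KL divergence by the $\chi^2$-divergence gives
$$
\mathbb EF_{P'}(A^\circ,\pi^\circ)-F_P(A^\circ,\pi^\circ)=\lambda\,\mathbb E\,\mathrm{KL}(P'\pi^\circ\|P\pi^\circ)\le CN/n .
$$
Since $\nu^{\widehat g}=P''\widehat\pi$, relations (2), (11) and (13) give
$$
\mathcal L(Z_{\widehat\pi})\le J_P^*(\widehat A)+\varepsilon\log N+\lambda\,\mathrm{KL}(P\widehat\pi\|P''\widehat\pi)+CP\|\widehat m-m\| .
$$
Combining these bounds with (11) and Lemmas 6.1, 6.5 and 6.6,
$$
\mathbb E\mathcal L(Z_{\widehat\pi})-\mathcal L^*\le C\Big\{\mathbb E\|\widehat m(X)-m(X)\|+\sigma^2+\Big(\frac Nn+n^{-1/2}+n^{-2/d}\Big)\log^2n\Big\}.
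$$
This has the asserted order.

It remains to pass to $\widetilde R$. Since $\Delta(M)\le CM^{-c}$, we can choose $C_1$ so that the error in Lemma 6.2 is at most $1/n$. With $\eta=1/n$, both $\Lambda$ and $\Theta$ are at most $n^C$. We then choose $C_2$ so that Lemma 6.3 applies and the error in (10) is at most $C/n$. ∎

### 6.5 Proof of Theorem 4.3

**A. The upper bound.** For responses bounded by one and a $k$-dimensional linear space, truncated least squares based on $n$ observations has expected squared-loss risk at most $8k/(n+1)$ above the best function in the space. This holds for every design distribution (Mourtada, Vaškevičius and Zhivotovskiy, 2021, Theorem 1).

Apply this to each response $1_H(Y)$, using piecewise polynomials of degree $\lceil\beta\rceil-1$ on cubes of side of order $n^{-1/(2\beta+p)}$. Subtract the empirical frequency of $H$, and project the resulting element of $\mathcal H_q$ onto the ball of radius two. Integrating over the half-spaces with $|t|\le1$ gives
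$$
\mathbb E\|\widehat m(X)-m(X)\|^2\le Cn^{-2\beta/(2\beta+p)} .
$$
Theorem 4.2 now gives the upper bound, since $\beta/(2\beta+p)<1/2$.

**B. A family with nondegenerate optimizers.** Let $\Phi$ be the standard normal distribution function. Define
$$
W^\circ(x)=(\Phi^{-1}(x_l))_{l\le d},\qquad u(x)=(x_l-\tfrac12)_{l\le d},\qquad
\mu_\infty(x)=\varphi(W^\circ(x))-\mathbb E\varphi(W).
$$
Put $c_1=\mathbb E[(\Phi(W_1)-\frac12)W_1/|W|]>0$, where $W_1$ here denotes the first coordinate of $W$. Let $\mathbb B_r$ be the centered ball of radius $r$.

**Lemma 6.7.** *There are $r,\delta_0\in(0,\frac12)$ with the following property. Suppose $\|f-1\|_\infty\le\delta_0$ and $\langle m(x),m(x')\rangle=\kappa^2\langle\mu(x),\mu(x')\rangle$. Here $0<\kappa\le\delta_0$, and $\mu$ takes values in $\mathcal H_d\oplus\mathbb R^d$ with $\|\mu-(\mu_\infty,0)\|_{L^2(dx)}\le\delta_0$. Then every $Z$ with $\mathcal L(Z)\le\mathcal L^*+\delta_0\kappa^2$ satisfies*
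$$
\mathbb D(Z)\le1,\qquad \mathbb P(Z\in\mathbb B_r)\ge\gamma(\mathbb B_r)/2 .
$$
*Moreover, for some orthogonal matrix $O$, the Jacobian of $b(z)=-\mathbb E[|z-Z|u(X)]$ satisfies*
$$
\sup_{z\in\mathbb B_{2r}}\|\nabla b(z)-c_1O\|_{\rm op}\le c_1/(4\sqrt d). \tag{14}
$$

*Proof.* Consider any sequence of such models and representations with $\delta_0\to0$. We have $\lambda\mathbb D(Z)\le C\kappa^2(1+\mathbb E|Z|)$, so $\mathbb D(Z)\to0$ by (4).

A maximal coupling gives a representation $Z'\sim\gamma$ with $\mathbb P(Z'\ne W^\circ(X))\le\delta_0$. Comparing $Z$ with $Z'$, and using (1) and the Cauchy–Schwarz inequality, we obtain
$$
\liminf\|\mathbb E[\varphi(Z)\otimes\mu_\infty(X)]\|\ge\|\operatorname{Cov}\varphi(W)\| .
$$
Along a subsequence, $(X,Z)$ converges in law to $(X_\infty,Z_\infty)$, with $X_\infty$ uniform and $Z_\infty\sim\gamma$. The tensors above have bounded second moments, so the inequality passes to the limit.

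Put $W_\infty=W^\circ(X_\infty)$ and $\bar\varphi=\varphi-\mathbb E\varphi(W)$. With primes denoting an independent copy of the pair, let
$$
K_1=\langle\bar\varphi(Z_\infty),\bar\varphi(Z_\infty')\rangle,\qquad K_2=\langle\bar\varphi(W_\infty),\bar\varphi(W_\infty')\rangle .
$$
The limiting inequality says $\mathbb EK_1K_2\ge\mathbb EK_1^2=\mathbb EK_2^2$. Hence $K_1=K_2$ almost surely. By continuity, the kernels agree at all pairs of points in the support of $(W_\infty,Z_\infty)$, including the diagonal. By (1), $|z-z'|=|w-w'|$ at these pairs. As both means are zero, $Z_\infty=O^\top W_\infty$ for an orthogonal $O$.

Along this subsequence, for any points $z\to0$,
$$
\nabla b(z)=\mathbb E\Big[u(X)\frac{(Z-z)^\top}{|Z-z|}\Big]\to c_1O .
$$
A contradiction argument therefore gives (14) for sufficiently small $r$ and $\delta_0$. Fix $r$ and decrease $\delta_0$. The other two claims follow from $\mathbb D(Z)\to0$ and Pinsker's inequality. ∎

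When $\mathbb D(Z)\le1$, data processing gives, for every set $S$ of volume less than one,
$$
\mathbb P(Z\in S)\le2/\log(1/\operatorname{vol}S). \tag{15}
$$

Put $c_2=\gamma(\mathbb B_r)/8$. Choose disjoint boxes $E_1,\dots,E_{N_0}$ of total volume at least $1-c_2$, each the product of a $d$-dimensional cube and $[0,1]^{p-d}$. Choose smooth functions $\mu_0$ and $u_0$, with integral zero and constant on each $E_i$, such that
$$
\|\mu_0-\mu_\infty\|_{L^2}\le\delta_0/2,\qquad \sup_x|u_0(x)-(x_1-\tfrac12)|\le c_1/4,
$$
and such that $\mu_0$ has finite-dimensional range. To obtain all of these, approximate by step functions on a fine grid, smooth near the faces, and subtract the means.

Any bounded, centered $\mu$ with values in a space of finite dimension $J$ can be realized by a response. Let $Y$ take the values $y_j=(j/J)e_1$, $0\le j\le J$, with
$$
\mathbb P(Y\in\{y_j,\dots,y_J\}\mid X=x)=1-\frac j{J+1}+\kappa\sqrt{J/2}\,\mu^{(j)}(x),\qquad 1\le j\le J, \tag{16}
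$$
where $\mu^{(j)}$ are orthonormal coordinates of $\mu$. The increments $\psi(y_j)-\psi(y_{j-1})$ are orthogonal with squared norm $2/J$. Hence $\langle m(x),m(x')\rangle=\kappa^2\langle\mu(x),\mu(x')\rangle$.

The maps $\mu$ used below have the form $(\mu_0,\theta\,\cdot)$ and have uniformly bounded $\beta$-Hölder norms. Fix $\theta>0$, and then $\kappa>0$, small enough that Lemma 6.7 applies, the second part of (B2) holds, and all class probabilities exceed $1/(2J+2)$.

Both lower bounds put the uniform prior on a sign vector $\omega$, as in Assouad's method. Write $\bar\omega$ for its posterior mean and $\mathbb E_*$ for posterior expectation. The quantity $\mathbb E|\bar\omega_j|$ is the total variation distance between the laws of the data given $\omega_j=1$ and given $\omega_j=-1$. Suppose that changing one sign changes the law of one observation by at most $K_0$ in KL divergence. Convexity and Pinsker's inequality then give
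$$
\mathbb E|\bar\omega_j|\le(nK_0)^{1/2}. \tag{17}
$$

**C. The lower bound $n^{-\beta/(2\beta+p)}$.** Let $X$ be uniform. The baseline model, indexed by $0$, has $\mu=(\mu_0,\theta u_0e_1)$. Take a minimizing sequence of representations $Z$ for it. By Lemma 6.7, along a subsequence some fixed box $E=E_i$ satisfies $\mathbb P(X\in E,Z\in\mathbb B_r)\ge3c_2/N_0$.

Let $b_0(z)=-\mathbb E[|z-Z|u_0(X)]$. By (14) and the choice of $u_0$, its derivative in some direction is at least $c_1/2$ throughout $\mathbb B_r$. So $\{z\in\mathbb B_r:|b_0(z)-t|\le\delta\}$ has volume at most $C\delta$ for every $t$. By (15), uniformly along the subsequence,
$$
\inf_t\mathbb E\big[|b_0(Z)-t|\ \big|\ X\in E\big]\ge c. \tag{18}
$$

Fix a nonzero smooth $\chi$, compactly supported in $(0,1)^p$ and odd under $x_1\mapsto1-x_1$. Let $x_j$ be the corners of the grid cubes of side $h$ contained in $E$. Model $\omega$ has
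$$
\mu=(\mu_0,\theta(u_0+\zeta_\omega)e_1),\qquad \zeta_\omega(x)=h^\beta\sum_j\omega_j\chi((x-x_j)/h).
$$

Split the conditional law of $Z$ given $X\in E$ into two equal halves at a median of $b_0$. On $\{X\in E\}$, draw $Z'$ from the upper half if $\zeta_\omega(X)>0$, from the lower half if $\zeta_\omega(X)<0$, and from the whole conditional law otherwise. Elsewhere put $Z'=Z$.

Since $\zeta_\omega(X)$ is symmetric, $Z'$ and $Z$ have the same conditional law on $\{X\in E\}$. Thus $\mathbb D(Z')=\mathbb D(Z)$. Since the baseline $\mu$ is constant on $E$, also $\Gamma_0(Z')=\Gamma_0(Z)$. Expanding the square and using (18),
$$
\|\Gamma_\omega(Z')\|^2\ge\|\Gamma_0(Z)\|^2+2\kappa^2\theta^2\,\mathbb E[\zeta_\omega(X)b_0(Z')]\ge\|\Gamma_0(Z)\|^2+ch^\beta .
$$
Hence $\mathcal L_\omega^*\le\mathcal L_0^*-ch^\beta$ for every sign vector $\omega$.

Now fix the data, and let $R$ be the output of any estimator. We may assume $\mathbb D(R(X))<\infty$, and this quantity does not depend on $\omega$. Expanding the square again,
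$$
\mathbb E_*\mathcal L_\omega(R)\ge\mathcal L_0(R)-C\,\mathbb E|R(X)|\,\big(\|\zeta_{\bar\omega}\|_{L^2}+h^{2\beta}\big).
$$
By (4), for small $h$ this is at least $\mathcal L_0^*-C(\|\zeta_{\bar\omega}\|_{L^2}+h^{2\beta})$. In (17) we may take $K_0=Ch^{2\beta+p}$, so
$$
\mathbb E\|\zeta_{\bar\omega}\|_{L^2}\le Ch^\beta(nh^{2\beta+p})^{1/4}.
$$
Choose $h$ so that $nh^{2\beta+p}$ is a sufficiently small constant. The Bayes excess risk is then at least $ch^\beta$.

**D. The lower bound $n^{-2/(d+2)}$.** Now fix $\mu=(\mu_0,\theta u)$ in (16), and vary only the density. Let
$$
\chi(t)=\sin(2\pi t_1)\prod_{l\le d}\sin^2(\pi t_l)
$$
on $[0,1]^d$, extended by zero. Use a grid of side $h$ in the first $d$ coordinates, and let $I_j$ be its cells that lie in some box $E_{i(j)}$. Let $\chi_j$ and $\dot\chi_j$ be the functions $\chi$ and $\partial_1\chi$ evaluated at the rescaled coordinates of $I_j$. For $\omega$ with entries in $[-1,1]$, put
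$$
f_\omega=1+c_0h\sum_j\omega_j\dot\chi_j .
$$
For a small constant $c_0>0$ and small $h$, these densities satisfy (B2) and $\|f_\omega-1\|_\infty\le\delta_0$. Since $\int\chi=0$, each $\dot\chi_j$ is orthogonal to affine functions. As $\mu$ is affine on each cell, it stays centered, and $m$ does not depend on $\omega$.

The idea is as follows. A representation that resolves the cells passes the unknown fluctuations of $f_\omega$ to the penalty. One that does not resolve them loses distance covariance.

*Step 1: the optimal values.* We show that
$$
\mathbb E_*\mathcal L_\omega^*\le\mathcal L_{\bar\omega}^*+Ch^3. \tag{19}
$$
The map $\mathsf T_\omega(x)=x+c_0h^2\sum_j\omega_j\chi_j(x)e_1$ is a bijection of each cell with Jacobian determinant $f_\omega$. So it sends $f_\omega$ to the uniform law. Its inverse is
$$
\mathsf T_\omega^{-1}(x)=x-c_0h^2\sum_j\omega_j\chi_j(x)e_1+O(h^3).
$$
Since $m$ is affine on each cell, $\mathbb E_*m(\mathsf T_\omega^{-1}x)=m(\mathsf T_{\bar\omega}^{-1}x)+O(h^3)$. Take a nearly optimal pair $(X,Z)$ in model $\bar\omega$, and use the pair $(\mathsf T_\omega^{-1}\mathsf T_{\bar\omega}X,Z)$ in model $\omega$. The penalty is unchanged, and $\mathbb E_*\Gamma_\omega=\Gamma_{\bar\omega}+O(h^3)$. Jensen's inequality gives (19).

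*Step 2: the cost of the unknown signs.* Fix the data and the output $R$ of an estimator. Let $X\sim f_{\bar\omega}$, $Z=R(X)$ and $\mathcal E=\mathcal L_{\bar\omega}(R)-\mathcal L_{\bar\omega}^*$. By convexity of the KL divergence, we may assume $\mathcal E<\infty$.

Let $\rho_\omega$ and $\rho^{(j)}$ be the densities of the images of $f_\omega dx$ and $\dot\chi_jdx$ under $R$. Put $\mathcal I_j=\int(\rho^{(j)})^2/\rho_{\bar\omega}$. The likelihood factorizes over the cells, so the signs are independent under the posterior. Since $\rho_\omega\le3\rho_{\bar\omega}$, Taylor's formula for $t\log t$ gives
$$
\mathbb E_*\mathrm{KL}(\rho_\omega\|\gamma)\ge\mathrm{KL}(\rho_{\bar\omega}\|\gamma)+\frac{c_0^2h^2}6\sum_j(1-\bar\omega_j^2)\mathcal I_j .
$$
Independence and the Cauchy–Schwarz inequality also give
$$
\mathbb E_*\|\Gamma_\omega\|^2-\|\Gamma_{\bar\omega}\|^2\le c_0^2h^2\sum_j\Big\|\int\varphi(R)\otimes m\,\dot\chi_j\,dx\Big\|^2\le Ch^{d+2}\,\mathbb E|Z| .
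$$
Let $\mathcal J=\{j:|\bar\omega_j|\le\frac12\}$. By (4) and (19),
$$
\mathbb E_*\{\mathcal L_\omega(R)-\mathcal L_\omega^*\}\ge\mathcal E+ch^2\sum_{j\in\mathcal J}\mathcal I_j-Ch^3(1+\mathcal E). \tag{20}
$$

*Step 3: a nearly optimal representation resolves the cells.* Let $\ell=\tau h$ with $\tau\in(0,1]$, and suppose $\mathcal E\le\ell^2$. For small $h$, Lemma 6.7 applies and $\ell\le r$. We construct maps $\widehat x_i:\mathbb B_r\to\mathbb R^d$ such that, for every $\delta>0$,
$$
\sum_i\mathbb P\big(X\in E_i,\ Z\in\mathbb B_r,\ |(X_l)_{l\le d}-\widehat x_i(Z)|>C_\delta\ell\big)\le\delta, \tag{21}
$$
where $X_l$ denotes the $l$th coordinate and $C_\delta$ does not depend on $\tau$, $h$, $R$ or the data.

Let $s$ be the score (5), which is bounded and continuous. Every coupling of the laws of $X$ and $Z$ is a representation with the same penalty. By (6), its expected score is at most $\mathbb Es(X,Z)+\ell^2$. By Kantorovich duality (Villani, 2009, Theorem 5.10), the largest expected score equals the infimum of $\mathbb EF_1(X)+\mathbb EF_2(Z)$ over bounded continuous functions with $F_1(x)+F_2(z)\ge s(x,z)$. We may therefore choose $F_1$, and $F_2(z)=\sup_x\{s(x,z)-F_1(x)\}$, such that
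$$
\mathsf g(x,z):=F_1(x)+F_2(z)-s(x,z)\ge0,\qquad \mathbb E\,\mathsf g(X,Z)\le2\ell^2 .
$$

Put $\Psi(z)=8\mathbb E|z-Z|$. By (5), the functions $s(x,\cdot)+\Psi$ and $F=F_2+\Psi$ are convex and 16-Lipschitz. Let $\partial_l^+$ and $\partial_l^-$ be the forward and backward difference quotients in $z_l$ with step $\ell$. Nonnegativity of $\mathsf g$ and convexity give
$$
\partial_l^-F-\mathsf g/\ell\le\partial_l^-(s+\Psi)\le\partial_l^+(s+\Psi)\le\partial_l^+F+\mathsf g/\ell .
$$
Consequently,
$$
|\partial_l^+s-\partial_l^+F_2|\le(\partial_l^+F-\partial_l^-F)+\mathsf g/\ell. \tag{22}
$$
The first term on the right is nonnegative. Its integral over $[-r,r]^d$ is at most $C\ell$, because $\partial_l^-F(z)=\partial_l^+F(z-\ell e_l)$ and $|\partial_l^+F|\le16$. Apply Markov's inequality to both terms, and use (15) for the first. On $\{Z\in\mathbb B_r\}$, outside an event of probability $\delta$, the left side of (22) at $(X,Z)$ is then at most $C_\delta\ell$ for all $l$.

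For $x\in E_i$, formula (5) reads
$$
s(x,z)=\text{const}(x)+s_i(z)+2\kappa^2\theta^2\langle u(x),b(z)\rangle,
$$
where $s_i$ does not depend on $x$. By (14), for $z\in\mathbb B_r$ the matrix with columns $\partial_l^+b(z)$ has smallest singular value at least $c_1/2$. Define $\widehat x_i(z)$ as the solution $x\in\mathbb R^d$ of
$$
\partial_l^+s_i(z)+2\kappa^2\theta^2\langle u(x),\partial_l^+b(z)\rangle=\partial_l^+F_2(z),\qquad l\le d .
$$
Then (21) follows from (22).

*Step 4: conclusion.* In (17) we may take $K_0=Ch^{d+2}$. Choose $h$ so that $nh^{d+2}$ is a sufficiently small constant. By Markov's inequality, with probability at least $1/2$ the cells with $j\notin\mathcal J$ have total volume at most $c_2/4$. Fix data in this event.

For small $h$, the cells cover volume at least $1-2c_2$. Since $\partial_1\chi\ne0$ almost everywhere on the unit cube, we have $\dot\chi_j^2\ge c$ on the cells outside a set of total volume $c_2/4$. Suppose $\mathcal E\le\tau^2h^2$. Then $\mathbb P(Z\in\mathbb B_r)\ge4c_2$, and $f_{\bar\omega}\le3/2$. Hence
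$$
\sum_{j\in\mathcal J}\int1_{\mathbb B_r}(R(x))\,\dot\chi_j(x)^2dx\ge c_3
$$
for a constant $c_3>0$.

Define $t_j(z)=1_{\mathbb B_r}(z)\,\dot\chi_j(\widehat x_{i(j)}(z))$. For each $z$, at most $N_0$ of these numbers are nonzero, so $\sum_jt_j^2\le C$. Each $\dot\chi_j$ is bounded and $C/h$-Lipschitz. By (21),
$$
\sum_{j\in\mathcal J}\int t_j\rho^{(j)}=\sum_{j\in\mathcal J}\int t_j(R(x))\dot\chi_j(x)\,dx\ge c_3-C(\delta+C_\delta\tau).
$$
Fix $\delta$, and then $\tau$, so that the right side is at least $c_3/2$. By the Cauchy–Schwarz inequality,
$$
\frac{c_3^2}4\le\Big(\sum_{j\in\mathcal J}\mathcal I_j\Big)\int\sum_jt_j^2\,\rho_{\bar\omega}\le C\sum_{j\in\mathcal J}\mathcal I_j .
$$

Thus either $\mathcal E>\tau^2h^2$ or $\sum_{j\in\mathcal J}\mathcal I_j\ge c$. In both cases the right side of (20) is at least $ch^2$ for small $h$. For all other data the excess risk is nonnegative. The Bayes excess risk is therefore at least $ch^2$, which has order $n^{-2/(d+2)}$. Together with part C, this proves Theorem 4.3. ∎
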